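# A Short Proof of the Restricted Isometry Property behind Justice Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Justice Pursuit recovers a sparse signal from sparsely corrupted compressive measurements. Its guarantee rests on a theorem of Laska, Davenport, and Baraniuk: an $M\times N$ matrix with i.i.d. $\mathcal N(0,1/M)$ entries, augmented by $L$ fixed orthonormal columns, satisfies the restricted isometry property of order $s$ with high probability once $M\ge C_1s\log((N+L)/s)$. We give a short, self-contained proof that tests the matrix on a single random sparse vector. It uses no covering net and quotes no concentration inequality or singular value bound. We obtain the theorem, with explicit constants, for $s\le (N+L)/2$. For larger $s$ we obtain it with the logarithm replaced by $\log 2$. Some such change is necessary, since the original statement fails as $s$ approaches $N+L$.**

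## I. Introduction

In *compressive sensing* (CS), a $K$-sparse signal $\mathbf x\in\mathbb R^N$ is reconstructed from $M$ linear measurements $\Phi\mathbf x$, where $M$ may be far smaller than $N$ [1, 2]. Faulty sensors or narrowband interference can add errors that are large but sparse in a known basis. The observations then take the form

$$\mathbf y=\Phi\mathbf x+\Omega\mathbf e, \tag{1}$$

where the $M\times L$ matrix $\Omega$ has orthonormal columns and $\mathbf e$ is $\kappa$-sparse. Laska, Davenport, and Baraniuk [3] recover both unknowns by solving

$$\widehat{\mathbf u}=\arg\min_{\mathbf u}\|\mathbf u\|_1\quad\text{s.t.}\quad[\Phi\ \Omega]\mathbf u=\mathbf y. \tag{2}$$

They call this program *Justice Pursuit* (JP). It was studied earlier, for a different model, in [4].

The main theorem of [3] concerns $\Phi$ with i.i.d. $\mathcal N(0,1/M)$ entries. It asserts that if

$$M\ge C_1(K+\kappa)\log\left(\frac{N+L}{K+\kappa}\right), \tag{3}$$

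then $[\Phi\ \Omega]$ has the *restricted isometry property* (RIP) of order $K+\kappa$, except with probability less than $3e^{-C_2M}$. Here $C_1$ and $C_2$ depend only on the RIP constant $\delta$. The argument in [3] combines two tail bounds for a fixed vector and then appeals to the covering argument of [5].

We prove the theorem by evaluating one average in two orders. The proof has three features:

1) it uses only a one-dimensional Gaussian integral, the scaling of volume under dilation, and elementary inequalities such as those of Jensen and Markov;
2) it treats $\Phi$ and $\Omega$ together, so there is no cross term to estimate;
3) it gives $C_1=640/\delta^2$ and $C_2=\delta^2/128$ whenever $K+\kappa\le (N+L)/2$, and the same constants for larger orders if the logarithm in (3) is replaced by $\log 2$.

Section II fixes notation and reviews the existing proofs. Section III contains the whole new proof. Section IV shows that the logarithm in (3) cannot be allowed to vanish and treats sub-Gaussian matrices. Section V concludes.

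## II. Background

Throughout, $A=[\Phi\ \Omega]$, $n=N+L$, and $s=K+\kappa$, with $1\le s\le n$. Logarithms are natural. Following [1], $A$ has the RIP of order $s$ with constant $\delta\in(0,1)$ if

$$(1-\delta)\|\mathbf u\|_2^2\le\|A\mathbf u\|_2^2\le(1+\delta)\|\mathbf u\|_2^2 \tag{4}$$

for every $\mathbf u\in\mathbb R^n$ with at most $s$ nonzero entries.

For an $s$-element set $S\subseteq\{1,\dots,n\}$, let $B_S$ be the $s$-dimensional ball of vectors supported in $S$ with $\|\mathbf u\|_2\le1$. For a quadratic form $f(\mathbf u)=\mathbf u^TH\mathbf u$, put

$$\Delta(f)=\max_{|S|=s}\ \max_{\mathbf u\in B_S}|f(\mathbf u)|.$$

By homogeneity, (4) says exactly that $\Delta(q)\le\delta$, where

$$q(\mathbf u)=\|A\mathbf u\|_2^2-\|\mathbf u\|_2^2.$$

There are two usual ways to bound $\Delta(q)$. The first is that of [3], written out in full for $\Omega=I$ in [6]. One splits $q(\mathbf u)$ into a chi-square term and a cross term and applies a tail bound to each. One then constructs a small net in every $B_S$, takes a union bound, and extends the two inequalities in (4) from the nets to the balls. The net lemma for quadratic forms [7] shortens the extension step, but the other steps remain.

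The second way, used for $\Omega=I$ in [8, 9], starts from two theorems: the RIP of $\Phi$ itself, and a tail bound for the largest singular value of a Gaussian matrix. The latter controls the cross term after a union bound over pairs of supports. This deduction is brief because the uniform estimates are supplied by the quoted theorems. The same is true of a deduction from the much more general matrix deviation inequality of [10].

## III. Restricted isometry from a single random test vector

We will compare $\Delta(q)$ with an average. Define a *test vector* $\mathbf z$, independent of $\Phi$, by choosing an $s$-element set $S$ uniformly at random and then choosing $\mathbf z$ uniformly from $B_S$. Consider the mean of $\cosh(tMq(\mathbf z))$ for small $t$. Averaging first over $\Phi$ bounds it from above. Averaging first over $\mathbf z$ bounds it from below in terms of $\Delta(q)$, because $\mathbf z$ sometimes lands near the most distorted sparse vector.

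The idea of replacing a net by an average is not ours. It underlies the PAC-Bayesian method of Catoni and coauthors [11] and of Oliveira [12]. Related comparisons between maxima and moments appear in [13, 14]. The closest argument is Zhivotovskiy's [15, Proposition 2], which bounds the singular values of a matrix with independent, centered, isotropic sub-Gaussian rows. It applies entropy duality to a pair of vectors distributed uniformly on small balls inside a larger ball. Lemma 2 below is a sparse, one-vector version of that device, in which conditioning on an event takes the place of entropy duality. Lemma 1 is a noncentral version of the familiar chi-square computation in [16].

We begin with the average over $\Phi$.

**Lemma 1.** *Let $\Phi$ have i.i.d. $\mathcal N(0,1/M)$ entries, and let $\Omega$ be fixed with orthonormal columns. If $\|\mathbf u\|_2\le1$ and $|t|\le1/4$, then*

$$\mathbb E_\Phi\, e^{tMq(\mathbf u)}\le e^{4Mt^2}. \tag{5}$$

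*Proof:* Write $\mathbf u=(\mathbf x,\mathbf e)$, and set $a=\|\mathbf x\|_2^2\le 1$ and $\rho=1/(1-2ta)$. Then $0<\rho\le2$ and $\rho-1=2ta\rho$.

The entries $Z_i$ of $\sqrt M A\mathbf u$ are independent Gaussians with variance $a$ and means $m_i=\sqrt M(\Omega\mathbf e)_i$. Completing the square in the Gaussian integral, and then using $\rho\le e^{\rho-1}$, gives

$$\mathbb E\, e^{tZ_i^2}=\sqrt\rho\;e^{t\rho m_i^2}\le e^{t\rho(a+m_i^2)}.$$

Since $\|\Omega\mathbf e\|_2=\|\mathbf e\|_2$, we have $\sum_i(a+m_i^2)=M\|\mathbf u\|_2^2$. Multiplying over $i$ therefore yields

$$\mathbb E\, e^{tMq(\mathbf u)}\le e^{t(\rho-1)M\|\mathbf u\|_2^2}=e^{2t^2a\rho M\|\mathbf u\|_2^2}\le e^{4Mt^2}.\qquad∎$$

Next we take the average over $\mathbf z$, for which the matrix plays no role.

**Lemma 2.** *Every quadratic form $f$ on $\mathbb R^n$ satisfies*

$$\cosh\big(\Delta(f)/2\big)\le4^s\binom ns\,\mathbb E_{\mathbf z}\cosh f(\mathbf z). \tag{6}$$

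*Proof:* Choose $T$ and $\mathbf v\in B_T$ with $|f(\mathbf v)|=\Delta(f)$. Let $E$ be the event that $S=T$ and $\mathbf z\in\frac34\mathbf v+\frac14B_T$. This small ball lies inside $B_T$ and has $4^{-s}$ times its volume, so $\mathbb P(E)=4^{-s}/\binom ns$.

Conditionally on $E$, we have $\mathbf z=(3\mathbf v+\mathbf w)/4$ with $\mathbf w$ uniform in $B_T$. Since $\mathbb E\mathbf w=\mathbf 0$ and $|f(\mathbf w)|\le\Delta(f)$,

$$\big|\mathbb E(f(\mathbf z)\mid E)\big|=\frac{|9f(\mathbf v)+\mathbb Ef(\mathbf w)|}{16}\ge\frac{\Delta(f)}2.$$

The function $\cosh$ is positive, convex, even, and increasing on $[0,\infty)$. Hence, by Jensen's inequality,

$$\mathbb E\cosh f(\mathbf z)\ge\mathbb P(E)\,\mathbb E\big(\cosh f(\mathbf z)\mid E\big)\ge\mathbb P(E)\cosh\big(\Delta(f)/2\big).\qquad∎$$

Comparing the two averages proves the theorem.

**Theorem 1.** *Let $\Phi$ be an $M\times N$ matrix with i.i.d. $\mathcal N(0,1/M)$ entries, and let $\Omega$ be a fixed $M\times L$ matrix with orthonormal columns. Let $n=N+L$, $1\le s\le n$, and $\delta\in(0,1)$. Then $[\Phi\ \Omega]$ fails to have the RIP of order $s$ with constant $\delta$ with probability at most*

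$$2\cdot4^s\binom ns e^{-M\delta^2/64}. \tag{7}$$

*In particular, let $C_1=640/\delta^2$ and $C_2=\delta^2/128$. If*

$$M\ge C_1\,s\log\big(\max\{n/s,\,2\}\big), \tag{8}$$

*then this RIP holds with probability at least $1-2e^{-C_2M}$. For $s=K+\kappa\le n/2$, condition (8) is exactly (3).*

*Proof:* Put $t=\delta/16$. For each $\Phi$, apply Lemma 2 to $f=tMq$. Take the expectation over $\Phi$, exchange the two expectations (the integrand is positive), and apply Lemma 1 with $\pm t$:

$$\mathbb E_\Phi\cosh\big(tM\Delta(q)/2\big)\le4^s\binom ns\,\mathbb E_{\mathbf z}\mathbb E_\Phi\cosh\big(tMq(\mathbf z)\big)\le4^s\binom ns e^{4Mt^2}.$$

Since $\cosh y\ge e^y/2$, Markov's inequality gives

$$\mathbb P\big(\Delta(q)\ge\delta\big)\le2\cdot4^s\binom ns e^{4Mt^2-tM\delta/2},$$

which is (7).

Finally, let $r=\max\{n/s,2\}$, so that $4e\le r^4$. Using $\binom ns\le(en/s)^s$ and (8), we get

$$4^s\binom ns\le r^{5s}\le e^{M\delta^2/128}.$$

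Thus (7) is at most $2e^{-M\delta^2/128}$. ∎

Exact recovery follows as in [3]. Candès [17] proved that if a matrix has the RIP of order $2s$ with constant less than $\sqrt2-1$, then every $s$-sparse vector is the unique vector of least $\ell_1$ norm with its measurements. Suppose that $s\le n/4$ and $M\ge8000\,s\log(n/(2s))$, and apply Theorem 1 with order $2s$ and $\delta=2/5$. With probability at least $1-2e^{-M/800}$, JP then recovers every $K$-sparse $\mathbf x$ and every $\kappa$-sparse $\mathbf e$ from (1), however large $\mathbf e$ may be.

## IV. Scope of the result

Nothing in this section is needed for the proof above.

### A. Orders close to $N+L$

The statement in [3] places no explicit upper limit on $s$, but it needs one. Take $N=L=M$ and any $s$ with $M<s\le n=2M$. Any $s$ columns of $A$ are linearly dependent, so the RIP of order $s$ fails for every $\Phi$. Yet (3) holds as soon as $2C_1\log(n/s)\le1$, for example when $s=n$, and $1-3e^{-C_2M}$ is positive for large $M$. No constants depending only on $\delta$ can therefore make (3) sufficient for all $s\le n$.

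The cutoff $n/2$ is only a convenience. For any fixed $\theta\in[1/2,1)$, Theorem 1 shows that (3) suffices for all $s\le\theta n$ once $C_1$ is multiplied by $\log2/\log(1/\theta)$. Moreover, for $s>n/2$, condition (8) asks only that $M$ be a constant multiple of $s$, and $M\ge s$ is always necessary.

### B. Sub-Gaussian measurements

It is remarked in [3] that Gaussianity is inessential. This remains true here, since only Lemma 1 depends on the distribution of $\Phi$. Suppose that the variables $\sqrt M\phi_{ij}$ are independent, with mean zero and variance one, and that for some $\sigma\ge1$ they satisfy $\mathbb Ee^{\lambda\sqrt M\phi_{ij}}\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$. A standard moment computation replaces (5).

In the notation of Lemma 1, write $Z_i=\xi_i+m_i$. Then $\mathbb E\xi_i^2=a$ and $\mathbb Ee^{\lambda\xi_i}\le e^{\sigma^2\lambda^2/2}$. With $g$ an independent standard Gaussian,

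$$\mathbb Ee^{\xi_i^2/(4\sigma^2)}=\mathbb Ee^{g\xi_i/(\sqrt2\sigma)}\le\mathbb Ee^{g^2/4}\le2,$$

so $\mathbb E\xi_i^{2k}\le2\,k!\,(4\sigma^2)^k$. For $|t|\le1/(16\sigma^2)$, it follows that

$$\mathbb Ee^{2t\xi_i^2}\le1+2ta+2\sum_{k\ge2}(8\sigma^2|t|)^k\le e^{2ta+256\sigma^4t^2}.$$

Now $Mq(\mathbf u)=\sum_i(\xi_i^2-a+2m_i\xi_i)$ and $\sum_im_i^2\le M$. Independence and the Cauchy–Schwarz inequality give

$$\mathbb Ee^{tMq(\mathbf u)}\le\prod_ie^{128\sigma^4t^2+4\sigma^2m_i^2t^2}\le e^{132\sigma^4Mt^2}.$$

The proof of Theorem 1, with $t=\delta/(528\sigma^4)$, then yields (7) with $64$ replaced by $2112\sigma^4$.

## V. Discussion

The proof is shorter than the covering proof for two reasons. First, $\Omega\mathbf e$ is merely the mean of the Gaussian vector $A\mathbf u$. One integral therefore replaces the splitting of $q$, the two tail bounds, and their recombination. Second, a random test vector falls near any prescribed sparse point with a probability that can be written down exactly. No net has to be constructed or counted, and both inequalities in (4) follow from one use of Markov's inequality.

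Nothing is lost quantitatively. The covering proof in [6] bounds the failure probability by $3\,(42en/(\delta s))^se^{-M\delta^2/64}$, whereas (7) is at most $2\,(4en/s)^se^{-M\delta^2/64}$. The resulting dependence $C_1=O(\delta^{-2})$ is not new, since the net lemma in [7] also provides it, and we have not tried to optimize the constants.

Finally, Lemma 2 holds with the same proof for any nonempty family of $s$-element supports, with the size of the family in place of $\binom ns$. Using supports with $K$ signal indices and $\kappa$ noise indices replaces $\binom ns$ in (7) by $\binom NK\binom L\kappa$. This gives the two-parameter RIP used in [8, 9] by the same argument.
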